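\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\grad}{\nabla_{\bm{\theta}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\title{Recursive Gradients for Warped Gaussian Processes\\ from a Single Scalar Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warped Gaussian processes (GPs) can be trained on streaming data because the gradient of their instantaneous negative log-likelihood obeys an exact recursion, as shown by Ruiz-Moreno, Slavakis, and Beferull-Lozano.
The existing proof, however, takes a partitioned matrix inverse as given and expands it inside two block-matrix products.
We give a shorter proof of the full theorem that needs neither the partitioned inverse nor the products.
The gradient formula and all of its state updates turn out to be derivatives of one scalar identity, which follows from computing two covariances.
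\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard tool for regression with uncertainty estimates \cite{rasmussen2006}.
When the data are skewed or otherwise far from Gaussian, warped GPs \cite{snelson2003} fit the GP to a monotonic transformation of the observations, and learn that transformation by maximum likelihood.

For streaming data, one would like to adjust the transformation after every sample.
Ruiz-Moreno, Slavakis, and Beferull-Lozano \cite[Theorem 3.1]{ruiz2026} showed that the required gradient, that of the instantaneous negative log-likelihood (NLL), can be computed recursively with one additional state matrix.

Their proof, the only one we know of, is nevertheless indirect.
It differentiates the NLL of the whole sample, inserts the partitioned inverse of the covariance matrix, and multiplies out the blocks to isolate the last observation.
A second block expansion then gives the state update.
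The closest related techniques write a Gaussian likelihood in terms of prediction errors \cite{schweppe1965} and differentiate a previously derived filter with respect to the parameters, either for state-space models \cite{gupta1974,kitagawa2020} or for sparse GPs \cite{schurch2020}.

In this paper, we prove the theorem without assuming any filter or matrix update.
We use the fact that the GP weight vector is itself the gradient of the latent NLL with respect to the latent targets.
Consequently, the identity that gives the instantaneous NLL also gives the state updates.

\section{Background}
\label{sec:background}

Let $y_1,y_2,\dots$ be real observations taken at fixed inputs $\bm{x}_1,\bm{x}_2,\dots\in\mathcal{X}\subseteq\mathbb{R}^d$, and let $\bm{y}_n=[y_1,\dots,y_n]^\top$.
This section fixes the model, in the notation of \cite{ruiz2026}.

\subsection{Gaussian processes}

The latent targets are $z_i=f(\bm{x}_i)+\epsilon_i$, where $f$ is a zero-mean GP with kernel $\kappa$, and the $\epsilon_i\sim\mathcal{N}(0,\sigma^2)$ are independent of each other and of $f$.
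Hence $\bm{z}_n=[z_1,\dots,z_n]^\top$ is a zero-mean Gaussian vector with covariance $\bm{K}_n+\sigma^2\bm{I}_n$, where $[\bm{K}_n]_{i,j}=\kappa(\bm{x}_i,\bm{x}_j)$.
As in \cite{ruiz2026}, this covariance is taken to be invertible, which is automatic if $\sigma>0$.
Denoting its inverse by $\bm{\Omega}_n$ and the density of $\bm{z}_n$ by $q_n$, the latent NLL is
\begin{equation}
\label{eq:Q}
    Q_n(\bm{z}_n)=-\log q_n(\bm{z}_n)=\tfrac12\,\bm{z}_n^\top\bm{\Omega}_n\bm{z}_n+\text{const}.
\end{equation}
With $[\bm{k}_n(\bm{x})]_i=\kappa(\bm{x}_i,\bm{x})$ for $i=1,\dots,n$, define
\begin{subequations}
\label{eq:defs}
\begin{gather}
    \bm{\alpha}_n=\bm{\Omega}_n\bm{z}_n,\qquad
    m_n(\bm{x})=\bm{k}_n(\bm{x})^\top\bm{\alpha}_n,\qquad
    \bm{\omega}_n=\bm{\Omega}_{n-1}\bm{k}_{n-1}(\bm{x}_n),\\
    s_n=\kappa(\bm{x}_n,\bm{x}_n)+\sigma^2-\bm{\omega}_n^\top\bm{k}_{n-1}(\bm{x}_n).
\end{gather}
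\end{subequations}
Vectors and matrices with index $0$ are empty, so that $m_0=0$, and we set $Q_0=0$.

We use one standard fact about Gaussian vectors: linear functions of such a vector are jointly Gaussian, and are independent whenever they are uncorrelated \cite[Ch.~2]{anderson2003}.

\subsection{Warped Gaussian processes}

A warped GP links observations to latent targets through $z_i=g(y_i;\bm{\theta})$, where $g$ is increasing and differentiable in its first argument and $\bm{\theta}\in\Theta\subseteq\mathbb{R}^r$.
Its likelihood is \cite{snelson2003}
\begin{equation}
\label{eq:p}
    p(\bm{y}_n|\bm{\theta})=q_n(\bm{z}_n)\prod_{i=1}^n\frac{\partial z_i}{\partial y_i}.
\end{equation}
For the gradients below to be defined, $\partial z_i/\partial y_i$ is understood to be positive, and both it and $z_i$ to be differentiable in $\bm{\theta}$.
Note that $\bm{k}_n$, $\bm{\Omega}_n$, $\bm{\omega}_n$, and $s_n$ depend neither on the latent targets nor on $\bm{\theta}$.

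\section{Recursive gradient computation}
\label{sec:theorem}

The instantaneous NLL is $\ell_n(\bm{\theta})=-\log p(y_n|\bm{y}_{n-1},\bm{\theta})$.
The conditional density is the ratio of two consecutive likelihoods \eqref{eq:p}, so
\begin{equation}
\label{eq:ell}
    \ell_n(\bm{\theta})=Q_n(\bm{z}_n)-Q_{n-1}(\bm{z}_{n-1})-\log\left(\frac{\partial z_n}{\partial y_n}\right).
\end{equation}

\begin{theorem}[Recursive gradient computation \cite{ruiz2026}]
\label{thm:main}
Fix $\bm{\theta}$ and write $\dot{\bm{z}}_n=\grad\, g(y_n;\bm{\theta})\in\mathbb{R}^r$.
For every $n\geq1$,
\begin{equation}
\label{eq:gradient}
    \grad\ell_n(\bm{\theta})=\frac{e_n}{s_n}\bm{b}_n-\grad\log\left(\frac{\partial z_n}{\partial y_n}\right),
\end{equation}
where
\begin{equation}
\label{eq:eb}
    e_n=z_n-m_{n-1}(\bm{x}_n),\qquad
    \bm{b}_n=\dot{\bm{z}}_n-\bm{B}_{n-1}\bm{k}_{n-1}(\bm{x}_n),
\end{equation}
and the matrices $\bm{B}_n\in\mathbb{R}^{r\times n}$ are generated from the empty matrix $\bm{B}_0$ by
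\begin{equation}
\label{eq:B}
    \bm{B}_n=\begin{bmatrix}\bm{B}_{n-1}&\bm{0}_r\end{bmatrix}
    -\frac{\bm{b}_n}{s_n}\begin{bmatrix}\bm{\omega}_n^\top&-1\end{bmatrix}.
\end{equation}
\end{theorem}
\begin{proof}
The complete argument is in Sec.~\ref{sup:proof}, after the references.
\end{proof}

\section{Proposed proof method}
\label{sec:method}

The prediction error $e_n$ is independent of the earlier latent targets and has variance $s_n$.
Therefore, $Q_n-Q_{n-1}$ equals $e_n^2/(2s_n)$ up to a constant.
Every formula needed to run the recursion is a derivative of this identity:
\begin{center}
\begin{tabular}{ll}
\hline
Differentiate with respect to & Result\\
\hline
$\bm{\theta}$ & the gradient formula \eqref{eq:gradient}\\
$\bm{z}_n$ & the update of $\bm{\alpha}_n$\\
$\bm{z}_n$, then $\bm{\theta}$ & the update \eqref{eq:B} of $\bm{B}_n$\\
$\bm{z}_n$ twice & the update of $\bm{\Omega}_n$\\
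\hline
\end{tabular}
\end{center}
The proof uses only the first three rows.
The last row is the partitioned inverse
\begin{equation}
\label{eq:Omega}
    \bm{\Omega}_n=\begin{bmatrix}\bm{\Omega}_{n-1}&\bm{0}\\ \bm{0}^\top&0\end{bmatrix}
    +\frac{1}{s_n}\begin{bmatrix}\bm{\omega}_n\\-1\end{bmatrix}\begin{bmatrix}\bm{\omega}_n^\top&-1\end{bmatrix},
\end{equation}
which is a prerequisite in \cite{ruiz2026} and a by-product here.

\section{Revisiting the earlier arguments}
\label{sec:comparison}

\textbf{The original proof}.
The argument in \cite[Sec.~S1]{ruiz2026} takes 25 displayed lines, not counting a derivation of \eqref{eq:Omega}.
With $\dot{\bm{Z}}_n=[\dot{\bm{z}}_1,\dots,\dot{\bm{z}}_n]$, it substitutes \eqref{eq:Omega} into both $\dot{\bm{Z}}_n\bm{\Omega}_n\bm{z}_n$ and $\bm{B}_n=\dot{\bm{Z}}_n\bm{\Omega}_n$, expands them, and compares the gradients of two consecutive joint NLLs.
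The proof in Sec.~\ref{sup:proof} starts from the definitions, has three displayed lines, and neither inverts nor multiplies partitioned matrices.
It also explains the terms of the theorem: $\bm{b}_n$ and $\bm{B}_n$ are the derivatives of $e_n$ and $\bm{\alpha}_n^\top$.

\textbf{Sensitivity equations}.
The final step of our proof, differentiating a prediction error and a state update with respect to the parameters, is the classical technique of \cite{gupta1974}; see also \cite[Sec.~2.1]{kitagawa2020} and \cite[Sec.~4.1]{schurch2020}.
Applied to warped GPs, that technique would call for two inputs: the predictive density, and the update of $\bm{\alpha}_n$, which is usually obtained from a partitioned inverse as in \cite{engel2004}.
Here the second input is the gradient of the first one's negative logarithm, so it needs no separate derivation.

\textbf{Other borrowed ideas}.
The scalar identity is the prediction-error decomposition \cite{schweppe1965}, and its derivation from an uncorrelated residual is a textbook argument \cite[Ch.~2]{anderson2003}.
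Reading a precision matrix off a factorized Gaussian density is also standard \cite[Sec.~2.3.3]{bishop2006}.
In a similar spirit, Csat\'o and Opper \cite{csato2002} express the coefficients of online GP updates as derivatives of a log predictive likelihood.
Our contribution is only to combine these ideas into a short proof of Theorem~\ref{thm:main}.

\section{Conclusion and future work}

We derived the recursive gradient of a warped GP, together with its state updates, by differentiating one scalar identity.
As in \cite{ruiz2026}, the theorem concerns the exact model with all latent targets evaluated at the same $\bm{\theta}$.
It does not bound the error incurred when the model is sparsified or when $\bm{\theta}$ changes between samples, and such bounds would be a natural next step.

\begin{thebibliography}{11}
\small

\bibitem{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}, MIT Press, 2006.

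\bibitem{snelson2003}
E.~Snelson, C.~E. Rasmussen, and Z.~Ghahramani, ``Warped Gaussian processes,'' \emph{Advances in Neural Information Processing Systems}, vol.~16, 2003.

\bibitem{ruiz2026}
E.~Ruiz-Moreno, K.~Slavakis, and B.~Beferull-Lozano, ``Online gradient computation for warping Gaussian process transformations,'' arXiv:2609.16472, 2026.

\bibitem{schweppe1965}
F.~C. Schweppe, ``Evaluation of likelihood functions for Gaussian signals,'' \emph{IEEE Transactions on Information Theory}, vol.~11, 1965.

\bibitem{gupta1974}
N.~K. Gupta and R.~K. Mehra, ``Computational aspects of maximum likelihood estimation and reduction in sensitivity function calculations,'' \emph{IEEE Transactions on Automatic Control}, vol.~19, 1974.

\bibitem{kitagawa2020}
G.~Kitagawa, ``Computation of the gradient and the Hessian of the log-likelihood of the state-space model by the Kalman filter,'' arXiv:2011.09638, 2020.

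\bibitem{schurch2020}
M.~Sch\"urch, D.~Azzimonti, A.~Benavoli, and M.~Zaffalon, ``Recursive estimation for sparse Gaussian process regression,'' \emph{Automatica}, vol.~120, 2020; arXiv:1905.11711.

\bibitem{anderson2003}
T.~W. Anderson, \emph{An Introduction to Multivariate Statistical Analysis}, 3rd ed., Wiley, 2003.

\bibitem{engel2004}
Y.~Engel, S.~Mannor, and R.~Meir, ``The kernel recursive least-squares algorithm,'' \emph{IEEE Transactions on Signal Processing}, vol.~52, 2004.

\bibitem{bishop2006}
C.~M. Bishop, \emph{Pattern Recognition and Machine Learning}, Springer, 2006.

\bibitem{csato2002}
L.~Csat\'o and M.~Opper, ``Sparse on-line Gaussian processes,'' \emph{Neural Computation}, vol.~14, 2002.

\end{thebibliography}

\bigskip
\begin{center}
\Large Supplementary material
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
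\renewcommand{\theequation}{s\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{s\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}
\label{sup:proof}

Abbreviate $\bm{k}=\bm{k}_{n-1}(\bm{x}_n)$.
By \eqref{eq:defs} and the symmetry of $\bm{\Omega}_{n-1}$, we have $e_n=z_n-\bm{\alpha}_{n-1}^\top\bm{k}=z_n-\bm{\omega}_n^\top\bm{z}_{n-1}$.

\medskip\noindent
\textbf{The scalar identity}.
Under the latent law $q_n$,
\begin{equation}
    \mathbb{E}[\bm{z}_{n-1}e_n]=\bm{k}-\bm{\Omega}_{n-1}^{-1}\bm{\omega}_n=\bm{0},
    \qquad\text{and hence}\qquad
    \mathbb{E}[e_n^2]=\mathbb{E}[z_ne_n]=s_n .
\end{equation}
Thus $e_n\sim\mathcal{N}(0,s_n)$ is independent of $\bm{z}_{n-1}$, and $s_n>0$ because $\bm{z}_n$ has a nonsingular covariance.
In other words, $z_n|\bm{z}_{n-1}\sim\mathcal{N}(\bm{\omega}_n^\top\bm{z}_{n-1},s_n)$.
This conditional density is $q_n/q_{n-1}$, and all three densities are continuous, so for every $\bm{z}_n\in\mathbb{R}^n$,
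\begin{equation}
\label{eq:key}
    Q_n(\bm{z}_n)-Q_{n-1}(\bm{z}_{n-1})=\frac{e_n^2}{2s_n}+\frac12\log(2\pi s_n).
\end{equation}

\medskip\noindent
\textbf{Differentiation in the latent targets}.
By \eqref{eq:Q}, the gradient of $Q_n$ is $\bm{\Omega}_n\bm{z}_n=\bm{\alpha}_n$.
The gradient of \eqref{eq:key} with respect to the vector $\bm{z}_n$, written as a row, is therefore
\begin{equation}
\label{eq:alpha}
    \bm{\alpha}_n^\top-\begin{bmatrix}\bm{\alpha}_{n-1}^\top&0\end{bmatrix}
    =-\frac{e_n}{s_n}\begin{bmatrix}\bm{\omega}_n^\top&-1\end{bmatrix}.
\end{equation}

\medskip\noindent
\textbf{Differentiation in the warping parameters}.
Now substitute $z_i=g(y_i;\bm{\theta})$, and let $\grad\bm{\alpha}_n^\top$ be the $r\times n$ matrix whose columns are the gradients of the entries of $\bm{\alpha}_n$.
Suppose inductively that $\grad\bm{\alpha}_{n-1}^\top=\bm{B}_{n-1}$; for $n=1$ both are empty.
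Then $\grad e_n=\dot{\bm{z}}_n-\bm{B}_{n-1}\bm{k}=\bm{b}_n$.
On the right-hand sides of \eqref{eq:key} and \eqref{eq:alpha}, only $e_n$ depends on $\bm{\theta}$.
Applying $\grad$ to \eqref{eq:alpha} and comparing with \eqref{eq:B} thus gives $\grad\bm{\alpha}_n^\top=\bm{B}_n$, which closes the induction.
Applying $\grad$ to \eqref{eq:key} gives $\grad(Q_n-Q_{n-1})=(e_n/s_n)\bm{b}_n$, which by \eqref{eq:ell} is \eqref{eq:gradient}. \qed

\end{document}
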